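# Optimal Moment Orders for Multi-Source Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment matching adapts a classifier by aligning the feature moments of labeled source domains with those of an unlabeled target. The error bound of Peng et al. says that some number of moments, multiplied by some coefficient, controls the target error. Neither quantity is specified, and both may depend on the target. We make three contributions. First, we prove an explicit bound for every VC class and all targets at once. Moments of order $O((D+\log(1/\varepsilon))/\gamma)$ suffice, where $D$ is the intrinsic dimension of a source and $\gamma$ is a margin measured on that source. The ambient dimension does not enter. Second, we show that this order and the logarithm of our coefficient are optimal up to constant factors. Third, we show that any distribution sharing its moments up to order $k$ with a source of intrinsic dimension $D$ is within Wasserstein distance $O(D/k)$ of it, which is also optimal.

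## 1. Introduction

A classifier trained on several domains can fail on a new one. A common remedy is to learn features whose moments agree across domains [1, 2]. Peng et al. [1] supported this practice with a bound of the form

$$
\epsilon_T(\hat h)\le \epsilon_T(h_T^*)+\eta+\varepsilon+\sum_{j=1}^N\alpha_j\Big(2\lambda_j+a_{n^j_\varepsilon}\sum_{i=1}^{n^j_\varepsilon}d_{CM^i}(\mu_j,\mu_T)\Big), \tag{1}
$$

where $d_{CM^i}$ compares the cross-moments of order $i$ of two distributions on a compact subset of $\mathbb R^n$.

Their theorem asserts only that suitable orders $n^j_\varepsilon$ and coefficients $a_{n^j_\varepsilon}$ exist once the domains are fixed. If $\mu_j\ne\mu_T$, then some moment differs, and a large coefficient makes (1) true for that reason alone. To conclude that aligning moments reduces the error, we need constants that stay fixed as the target moves.

Classical approximation theory [7] supplies such constants under a margin condition, but with an order proportional to $n$. Deep features have thousands of coordinates, although they may lie near a set of much smaller dimension. This structure is hard to use, because the target need not lie near that set.

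In this paper, we first show that the intrinsic dimension of the *source alone* can replace $n$. The source may be curved or fractal, and the target is arbitrary. Secondly, we give a version of exactly the form (1) for classes with smooth boundaries, together with a Wasserstein inequality. Finally, we prove matching lower bounds. Table 1 compares these results with earlier ones.

| Result | Hypotheses | Target | Moment order |
|---|---|---|---|
| Peng et al. [1] | any VC class | constants depend on it | unspecified |
| Zellinger et al. [4] | any VC class | smooth, high entropy | tied to smoothness |
| Klivans et al. [6] | $w$ linear forms, $L$-smooth boundary | any | $\mathrm{poly}(Lw/\varepsilon)$; $w=n$ in general |
| Consequence of [7] | any VC class, margin $\gamma$ | any | $O(n\log(1/\varepsilon)/\gamma)$ |
| **Theorems 1, 3** | any VC class, margin $\gamma$ | any | $\Theta((D+\log(1/\varepsilon))/\gamma)$ |
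| **Theorem 2** | any VC class, $L$-smooth boundary | any | $\Theta(LD/\varepsilon)$ |

*Table 1. Moment orders for accuracy $\varepsilon$. One can always take $D\le 3n$.*

## 2. Related Work

**Multi-Source Domain Adaptation.** Ben-David et al. [3] bound the target error by a sampling term, a joint optimal error and a discrepancy between distributions. Peng et al. [1] bound the discrepancy by moments using the Weierstrass theorem. We keep the decomposition of [3] and replace the second step. Zellinger et al. [4] obtain explicit bounds when both domains have smooth, high-entropy densities. We do not require densities.

**Sandwiching Polynomials.** Bounding a classifier above and below by polynomials is the standard way to turn matched moments into a guarantee for every target [5]. The closest general result is due to Klivans, Stavropoulos and Vasilyan [6]. It treats concepts that depend on $w$ linear forms and have $L$-smooth boundary, under tails $\exp(-\Omega(r^{1+\kappa}))$, and gives degree $\tilde O(Lw^{3/2}/\varepsilon^2)^{1+1/\kappa}$. Their dimension is a linear property of the concept, whereas ours is a metric property of the data. They allow unbounded support, which we do not.

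**Moment Matching.** Newman and Shapiro [7] approximate $1$-Lipschitz functions on the unit ball of $\mathbb R^n$ to error $O(n/k)$ with degree $k$. By duality, equal moments up to order $k$ imply Wasserstein distance $O(n/k)$. See [8, 9] for versions with inexact moments. There is no dimension-free theorem of this kind for all Lipschitz functions [10]. To our knowledge, it was not known that $n$ can be replaced by the doubling dimension of one of the two measures. Billingsley and Topsøe [11] characterized uniformity in weak convergence, and Proposition 4 is their criterion in the present setting.

**Random Projections.** Indyk and Naor [12] showed that a Gaussian projection preserves the distance from a point to a doubling set. Our construction starts from their idea. It also uses random Fourier features [13] and binomial error amplification [14]. The new step is to show that the average of the projected test is, up to a small uniform error, a polynomial of optimal degree on the whole ambient ball.

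## 3. The Intrinsic Dimension of a Source

After rescaling, the compact input space $\mathcal X$ lies in the closed Euclidean unit ball $\mathbb B\subset\mathbb R^n$. A set is *$\sigma$-separated* if its points have pairwise distances at least $\sigma$.

**Definition 1.** Let $D\ge1$. A set $P\subset\mathbb B$ has *dimension at most $D$ at resolution $\sigma$* if, for every $R\ge2\sigma$, each closed ball of radius $R$ contains at most $(R/\sigma)^D$ points of any $\sigma$-separated subset of $P$.

Subsets inherit this property. The following examples use only the bounds $1+2y\le y^3$ and $4y\le y^3$ for $y\ge2$.

- A subset of a $w$-dimensional subspace has dimension at most $3w$ at every resolution, by comparing volumes. In particular, $D=3n$ is always valid.
- Suppose that the part of $P$ in any ball can be covered by $2^{D_0}$ balls of half the radius, with $D_0\ge1$. Then $D=3D_0$ is valid at every resolution.
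- If $P$ has dimension at most $D$ at resolution $\sigma/2$, then its $\sigma/4$-neighborhood has dimension at most $3D$ at resolution $\sigma$. Small full-dimensional noise is therefore allowed.
- A set of $m\ge2$ points has dimension at most $\log_2m$ at every resolution.

## 4. Moment Matching for Multi-Source DA

The cross-moment divergence of [1] is
$$d_{CM^i}(\mu,\nu)=\sum_{|\mathbf b|=i}\Big|\int x^{\mathbf b}\,d(\mu-\nu)\Big|.$$
It is convenient to measure the same moment differences in a normalized way.

**Definition 2.** For distributions $\mu,\nu$ on $\mathbb B$, let
$$
\Delta_k(\mu,\nu)=\sup\Big\{\Big|\int p\,d(\mu-\nu)\Big| : \deg p\le k,\ \ 0\le p\le1\text{ on }\mathbb B\Big\}.
$$

This quantity depends only on moments up to order $k$ and never exceeds the total variation distance. Appendix A shows that

$$
2\Delta_k(\mu,\nu)\le a_k\sum_{i=1}^k d_{CM^i}(\mu,\nu),\qquad a_k=\big(20\sqrt{\min\{n,k\}}\big)^k. \tag{2}
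$$

### 4.1 Target Error Bounds

We use the model of [1, 3]. There are sources $(\mu_j,f_j)$, $j=1,\dots,N$, and a target $(\mu_T,f_T)$. Each consists of a distribution on $\mathcal X$ and a binary labeling function. The corresponding errors of $h\in\mathcal H$ are $\epsilon_j(h)$ and $\epsilon_T(h)$.

We draw $\beta_jm$ labeled points independently from source $j$, where $\sum_j\beta_j=1$. For a fixed probability vector $\alpha$, the hypothesis $\hat h$ minimizes the empirical version $\hat\epsilon_\alpha$ of $\epsilon_\alpha=\sum_j\alpha_j\epsilon_j$. Let $h_T^*$ minimize $\epsilon_T$, and let $h_j^*$ attain $\lambda_j=\min_{h\in\mathcal H}\{\epsilon_j(h)+\epsilon_T(h)\}$. As usual, functions are Borel, these minimizers are assumed to exist, and suprema over $\mathcal H$ are assumed measurable.

The *margin* of a binary function $g$ at $x$ is
$$\mathrm{mg}_g(x)=\inf\{\|x-y\|:y\in\mathcal X,\ g(y)\ne g(x)\}.$$
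Writing $\oplus$ for exclusive or, the *boundary mass* of source $j$ is
$$
\rho_j(\gamma)=\sup_{h,h'\in\mathcal H}\mu_j\big(\mathrm{mg}_{h\oplus h'}<\gamma\big).
$$
Below, $C$ is an absolute constant, which we have not optimized.

**Theorem 1.** *Let $\mathcal H$ have VC dimension $d$ with $1\le d\le m$, and let $\varepsilon,\delta\in(0,1)$. For each source, choose $\gamma_j\in(0,1]$ and a Borel set $P_j\subset\mathcal X$ of dimension at most $D_j$ at resolution $\gamma_j/64$. Put $\tau_j=1-\mu_j(P_j)$ and*
$$
k_j=\Big\lceil C\,\frac{D_j+\log(1/\varepsilon)}{\gamma_j}\Big\rceil,\qquad
\eta=2\sqrt{\frac2m\Big(\sum_j\frac{\alpha_j^2}{\beta_j}\Big)\Big(d\log\frac{em}{d}+\log\frac2\delta\Big)} .
$$
*With probability at least $1-\delta$, simultaneously for every target domain,*
$$
\epsilon_T(\hat h)\le\epsilon_T(h_T^*)+\eta+\varepsilon+2\sum_{j=1}^N\alpha_j\Big(\lambda_j+\rho_j(\gamma_j)+\tau_j+\Delta_{k_j}(\mu_j,\mu_T)\Big). \tag{3}
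$$
*The supremum defining $\rho_j$ may be restricted to the two functions $\hat h\oplus h_j^*$ and $h_T^*\oplus h_j^*$.*

By (2), the unspecified constants of (1) become $n_\varepsilon^j=k_j$ and $a_{k_j}\le(20\sqrt{k_j})^{k_j}$. These do not involve the target or the ambient dimension. The theorem needs no assumption beyond those of [1], since $P_j=\mathcal X$, $D_j=3n$ and $\tau_j=0$ are always allowed. The term $\rho_j$ is absent from (1). Section 5 shows that a boundary condition is necessary once the constants must be independent of the target.

If the boundary mass grows at most linearly, the additional terms and the logarithm disappear.

**Theorem 2.** *Suppose that each $\mu_j$ is concentrated on a Borel set of dimension at most $D_j$ at every resolution.*

*(a) For every distribution $\nu$ on $\mathcal X$ and every $k\ge1$, the $1$-Wasserstein distance satisfies*
$$W_1(\mu_j,\nu)\le CD_j/k+3\Delta_k(\mu_j,\nu).$$

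*(b) Suppose also that $\rho_j(\gamma)\le L\gamma$ for all $j$ and $\gamma>0$, where $L\ge1$. Put $k_j=\lceil CLD_j/\varepsilon\rceil$. With $\eta$ as above and probability at least $1-\delta$, every target satisfies*
$$
\epsilon_T(\hat h)\le\epsilon_T(h_T^*)+\eta+\varepsilon+\sum_{j=1}^N\alpha_j\big(2\lambda_j+3\Delta_{k_j}(\mu_j,\mu_T)\big).
$$

Both theorems rest on a polynomial that is nearly $1$ on a low-dimensional set, nearly $0$ away from it, and between $0$ and $1$ on all of $\mathbb B$. Control on all of $\mathbb B$ is what allows an arbitrary target. The construction and the proofs are in the Appendix.

## 5. Lower Bounds

One example shows that both constants are optimal in the worst case.

**Theorem 3.** *Let $3\le D\le3n$, $0<\gamma\le10^{-5}$ and $0<\varepsilon\le1/16$. Put $K=(D+\log(1/\varepsilon))/\gamma$. There are an integer $k\ge K/2400$, distributions $\mu_1,\mu_T$ on $\mathcal X=\mathbb B$, and a class $\mathcal H$ of VC dimension $1$ with the following properties.*

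1. *The support of $\mu_1$ has dimension at most $D$ at every resolution, and $\rho_1(\gamma)=0$.*
2. *We have $d_{CM^i}(\mu_1,\mu_T)=0$ for $i\le k$, and $\sum_{i>k}d_{CM^i}(\mu_1,\mu_T)\le2(2\min\{n,k\})^{-k/2}$.*
3. *For every sample size and every learner, even one that knows both distributions, some common labeling function $f_1=f_T\in\mathcal H$ forces target error at least $2\varepsilon$ with probability at least $1/2$.*

In this example $\lambda_1$, $\rho_1(\gamma)$, $\tau_1$ and $\epsilon_T(h_T^*)$ all vanish. Suppose that (3) held with its moment term replaced by $a'\sum_{i\le k'}d_{CM^i}$. Taking $\delta<1/2$ and $m\to\infty$ would give $\varepsilon\le a'\sum_{i\le k'}d_{CM^i}$. Hence
$$
k'>k,\qquad a'\ge\tfrac\varepsilon2(2\min\{n,k\})^{k/2}\ge(2\min\{n,k\})^{k/4},
$$
where the last step uses $k\ge41\log(1/\varepsilon)$. The optimal constants therefore satisfy
$$
n_\varepsilon=\Theta(K),\qquad \log a_{n_\varepsilon}=\Theta\big(K\log(2\min\{n,K\})\big).
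$$
Appendix E also shows that the rates $D/k$ and $LD/\varepsilon$ in Theorem 2 are optimal.

The next statement shows that our argument yields target-independent constants for the discrepancy whenever such constants exist.

**Proposition 4** (after [11]). *For a fixed source $\mu_1$ and class $\mathcal H$, the following are equivalent.*

*(i) For every $\varepsilon>0$ there are $k$ and $a$ such that, for all $h,h'\in\mathcal H$ and all distributions $\nu$ on $\mathcal X$,*
$$|\mu_1(h\ne h')-\nu(h\ne h')|\le\varepsilon+a\sum_{i\le k}d_{CM^i}(\mu_1,\nu).$$

*(ii) $\rho_1(\gamma)\to0$ as $\gamma\to0$.*

## 6. Conclusion

We have determined the worst-case moment order, and the logarithm of the coefficient, in a target-independent form of the bound of Peng et al., up to constant factors. The order is set by the margin, the accuracy and the intrinsic dimension of the sources. As in [1], the results concern population moments. The lower bound shows that any guarantee from the first two moments alone must use more structure than these parameters capture.

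## Appendix

Section A proves (2), and Section B constructs the separating polynomial. Sections C, D and E prove Theorems 1, 2 and 3. Section F proves Proposition 4.

We write $T_J$ for the Chebyshev polynomial of degree $J$. It satisfies $|T_J|\le1$ on $[-1,1]$ and, for $y\ge1$,
$$
\tfrac12\big(y+\sqrt{y^2-1}\big)^J\le T_J(y)\le\big(y+\sqrt{y^2-1}\big)^J. \tag{4}
$$

### A. Cross-moment Divergence

Let $p$ be as in Definition 2 and put $q=2p-1$. Then $|q|\le1$ on $\mathbb B$. To prove (2), it suffices to bound the coefficient of each nonconstant monomial of $q$ by $a_k$.

Such a monomial involves $v\le\min\{n,k\}$ variables. Set the other variables to zero. The polynomial $q(y/\sqrt v)$ is bounded by $1$ on $[-1,1]^v$. Expand it in products $\prod_lT_{c_l}(y_l)$ with $\sum_lc_l\le k$.

There are $\binom{v+k}{k}\le4^k$ products. By orthogonality, each has a coefficient of absolute value at most $2^k$. By the Chebyshev recurrence, the monomial coefficients of each product are at most $(1+\sqrt2)^k$ in absolute value. Undoing the scaling costs at most $v^{k/2}$. Since $8(1+\sqrt2)<20$, inequality (2) follows. ∎

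### B. Separating Polynomials

**Theorem 5.** *Let $\gamma\in(0,1]$ and $\theta\in(0,1/2]$. Let $P\subset\mathbb B$ have dimension at most $D$ at resolution $\gamma/64$. There is a polynomial $p$ of degree at most $C_0(D+\log(1/\theta))/\gamma$, where $C_0=6\cdot10^4$, such that*

- *$0\le p\le1$ on $\mathbb B$;*
- *$p\ge1-\theta$ on $P$;*
- *$p(x)\le\theta$ whenever $x\in\mathbb B$ and $\operatorname{dist}(x,P)\ge\gamma$.*

We need three lemmas. In them, $\sigma\in(0,1]$, $s=2t$ is a positive even integer, and $J=\lceil32/\sigma\rceil$.

**Lemma 6.** *There is a polynomial $q$ of degree at most $sJ$ with $|q(u)-(1+u/\sigma^2)^{-t}|\le2^{-14s}$ for $u\in[0,4]$.*

*Proof.* Put $R(u)=T_J(1-u/2)/T_J(1+\sigma^2/2)$. By (4), the denominator is at least $\frac12(1+\sigma)^J\ge2^{\sigma J-1}\ge2^{31}$. Thus $|R|\le2^{-31}$ on $[0,4]$. Also $R(-\sigma^2)=1$, so $1+u/\sigma^2$ divides $1-R$.

The polynomial
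$$Q=\sum_{i\le t}\binom siR^i(1-R)^{s-i}$$
is divisible by $(1-R)^t$. Hence $q=Q\cdot(1+u/\sigma^2)^{-t}$ is a polynomial of degree at most $sJ$. On $[0,4]$ its error is at most
$$
|1-Q|\le\sum_{i>t}\binom si|R|^i|1-R|^{s-i}\le2^s\,2^{-31t}\,2^t=2^{-14s}.\qquad∎
$$

Let $G$ be an $s\times n$ matrix with independent $N(0,1)$ entries. Let $\xi\sim N(0,\sigma^{-2}I_s)$ be independent of $G$.

**Lemma 7.** *Suppose that $F(x)=\mathbb E\big[c(G,\xi)e^{\mathrm i\langle\xi,Gx\rangle}\big]$ is real-valued, where $c$ is measurable and $|c|\le M$. Then some polynomial of degree at most $2sJ$ is within $M\,128^{-s}$ of $F$ on $\mathbb B$.*

*Proof.* The function $F$ is continuous. By the Hahn–Banach and Riesz theorems, its uniform distance from the polynomials of degree at most $2sJ$ equals $\sup_\kappa|\int F\,d\kappa|$. Here $\kappa$ ranges over signed measures on $\mathbb B$ of total variation norm at most $1$ that annihilate those polynomials. The distance is attained, because the polynomial space is finite-dimensional.

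Averaging first over $G$ and then over $\xi$ gives
$$
\mathbb E\,e^{\mathrm i\langle\xi,G(x-y)\rangle}=\mathbb E\,e^{-\|\xi\|^2\|x-y\|^2/2}=\big(1+\|x-y\|^2/\sigma^2\big)^{-t}.
$$
By Cauchy–Schwarz and Fubini,
$$
\Big|\int F\,d\kappa\Big|^2\le M^2\,\mathbb E\Big|\int e^{\mathrm i\langle\xi,Gx\rangle}d\kappa(x)\Big|^2=M^2\iint\big(1+\|x-y\|^2/\sigma^2\big)^{-t}d\kappa(x)\,d\kappa(y).
$$
Take $q$ from Lemma 6. For each $y$, the polynomial $x\mapsto q(\|x-y\|^2)$ has degree at most $2sJ$, so $\kappa$ annihilates it. Subtracting it from the integrand bounds the right side by $M^22^{-14s}$. ∎

**Lemma 8.** *For $\gamma\in(0,1]$, there is an even polynomial $\Phi$ of degree at most $2s(3/\gamma-1)$ such that, for $r\in[0,2]$,*
$$
0\le\Phi(r)\le1,\qquad\Phi(r)\le(4\gamma/r)^s,\qquad1-\Phi(r)\le(3r/\gamma)^s.
$$

*Proof.* Choose an odd integer $\ell\in[1/\gamma,3/\gamma]$ and let $\psi(r)=\big(2T_\ell(r/2)/(\ell r)\big)^2$. This is an even polynomial of degree $2(\ell-1)$.

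For $r=2\sin y$ with $y\in[0,\pi/2]$, it equals the normalized Fejér kernel $(\sin\ell y/(\ell\sin y))^2$. Hence $0\le\psi\le\min\{1,4/(\ell r)^2\}$. The inequalities $\sin^2z\ge z^2-z^4/3$ and $\sin y\le y\le\pi r/4$ give
$$1-\psi\le(\ell y)^2/3\le(\ell r)^2/4.$$

Put $\Phi=\sum_{i\ge t}\binom si\psi^i(1-\psi)^{s-i}\in[0,1]$. Then $\Phi\le2^s\psi^t\le(4/(\ell r))^s$ and $1-\Phi\le2^s(1-\psi)^t\le(\ell r)^s$. ∎

*Proof of Theorem 5.* If $P$ is empty, take $p=0$. Otherwise, let $\sigma=\gamma/64$ and let $s=2t$ be the least even integer with $s\ge\max\{7D,\log_2(13/\theta)\}$. Then $s\le13(D+\log(1/\theta))$.

**Step 1: a net.** Let $Z$ be a maximal $\sigma$-separated subset of $P$. It is finite, and every point of $P$ is within $\sigma$ of it. Put $\omega(r)=\min\{1,(\gamma/r)^s\}$.

Fix $x\in\mathbb B$. Apply Definition 1 to the ball of radius $\gamma$ about $x$ and to the shells $2^i\gamma<\|x-z\|\le2^{i+1}\gamma$. Since $s\ge7D\ge D+1$,
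$$
\sum_{z\in Z}\omega(\|x-z\|)\le64^D+\sum_{i\ge0}(128\cdot2^i)^D2^{-is}\le3\cdot128^D\le3\cdot2^s. \tag{5}
$$

**Step 2: a randomized test.** Let $V\subset\mathbb R^s$ be the union of the closed balls of radius $3\sigma\sqrt s$ centered at the points $Gz$, $z\in Z$. Order $Z$, and let $V_z$ be the ball about $Gz$ with all earlier balls removed. For an independent $\zeta\sim N(0,I_s)$, define
$$
F(x)=\Pr[Gx+\sigma\zeta\in V],\qquad F_z(x)=\Pr[Gx+\sigma\zeta\in V_z],
$$
where the probabilities are over $G$ and $\zeta$. Then $F=\sum_zF_z$ and $0\le F\le1$.

Each ball has volume $v_0=\pi^t(9\sigma^2s)^t/t!$, so
$$
(2\pi\sigma^2)^{-t}v_0=(9t)^t/t!\le(9e)^t\le5^s. \tag{6}
$$
Write $r=\|x-z\|$. The vector $G(x-z)+\sigma\zeta$ has law $N(0,(r^2+\sigma^2)I_s)$, whose density is at most $(2\pi r^2)^{-t}$. The event defining $F_z(x)$ requires this vector to have norm at most $3\sigma\sqrt s$. By (6),
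$$
F_z(x)\le(5\sigma/r)^s. \tag{7}
$$

If $\operatorname{dist}(x,P)\ge\gamma$, then (5) and (7) give
$$
F(x)\le(5/64)^s\cdot3\cdot2^s\le2^{-s}. \tag{8}
$$
If $x\in P$, choose $z$ with $r\le\sigma$. Markov's inequality and $\mathbb Ee^{\|\zeta\|^2/4}=2^{s/2}$ give
$$
1-F(x)\le\Pr\big[\|\zeta\|^2>9s/2\big]\le e^{-9s/8}2^{s/2}\le2^{-s}. \tag{9}
$$

**Step 3: approximating each piece.** The density of $\sigma\zeta$ at $y$ is $(2\pi\sigma^2)^{-t}\,\mathbb E_\xi e^{\mathrm i\langle\xi,y\rangle}$. Integrating it over $Gx-V_z$ and averaging over $G$ yields
$$
F_z(x)=\mathbb E\big[c_z(G,\xi)e^{\mathrm i\langle\xi,Gx\rangle}\big],\qquad c_z(G,\xi)=(2\pi\sigma^2)^{-t}\int_{V_z}e^{-\mathrm i\langle\xi,y\rangle}dy.
$$
By (6), $|c_z|\le5^s$. Lemma 7 gives a polynomial $p_z$ of degree at most $2sJ$ with $|p_z-F_z|\le(5/128)^s$ on $\mathbb B$.

**Step 4: summing the pieces.** Adding the $p_z$ directly would multiply the error by $|Z|$. We instead localize each one and put
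$$p^*(x)=\sum_{z\in Z}\Phi(\|x-z\|)\,p_z(x).$$
Since $\Phi$ is even, this is a polynomial. Its degree is at most
$$2s(J+3/\gamma-1)\le4102\,s/\gamma\le C_0(D+\log(1/\theta))/\gamma.$$

Lemma 8 gives $\Phi(r)\le4^s\omega(r)$. Together with (7), it also gives $(1-\Phi(r))F_z(x)\le(15/64)^s\omega(r)$: use $1-\Phi\le(3r/\gamma)^s$ when $r\le\gamma$, and $1-\Phi\le1$ otherwise. Therefore, by (5),
$$
|p^*-F|\le\sum_z\big(\Phi\,|p_z-F_z|+(1-\Phi)F_z\big)\le\Big[\big(\tfrac{20}{128}\big)^s+\big(\tfrac{15}{64}\big)^s\Big]\,3\cdot2^s\le6\cdot2^{-s}
$$
on $\mathbb B$.

Set $p=(p^*+6\cdot2^{-s})/(1+12\cdot2^{-s})$. Then $0\le p\le1$ on $\mathbb B$. By (9), $p\ge1-13\cdot2^{-s}$ on $P$. By (8), $p\le13\cdot2^{-s}$ at distance at least $\gamma$ from $P$. Finally, $13\cdot2^{-s}\le\theta$. ∎

From now on we take $C=900C_0$.

### C. Proof of Theorem 1

**Lemma 9.** *Let $P\subset\mathcal X$ be Borel, with $P,\gamma,\theta$ as in Theorem 5, and let $k\ge C_0(D+\log(1/\theta))/\gamma$. For all distributions $\mu,\nu$ on $\mathcal X$ and every binary function $g$,*
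$$
\Big|\int g\,d(\nu-\mu)\Big|\le\mu(\mathrm{mg}_g<\gamma)+\mu(\mathcal X\setminus P)+2\theta+\Delta_k(\mu,\nu).
$$

*Proof.* Apply Theorem 5 to $P'=\{x\in P:g(x)=0,\ \mathrm{mg}_g(x)\ge\gamma\}$. Every point with $g=1$ is at distance at least $\gamma$ from $P'$. Thus $g\le1-p+\theta$ on $\mathcal X$, and
$$
\int g\,d\nu\le\int(1-p)\,d\mu+\Delta_k(\mu,\nu)+\theta\le\mu(\mathcal X\setminus P')+\Delta_k(\mu,\nu)+2\theta.
$$
The set $\mathcal X\setminus P'$ is covered by $\{g=1\}$, $\{\mathrm{mg}_g<\gamma\}$ and $\mathcal X\setminus P$. This proves one direction. The other follows by using $1-g$, which has the same margin. ∎

*Proof of Theorem 1.* The sampling step is standard. Give each point from source $j$ the weight $\alpha_j/(\beta_jm)$. The squared weights sum to $W=m^{-1}\sum_j\alpha_j^2/\beta_j$. Let $Y=\sup_h|\hat\epsilon_\alpha(h)-\epsilon_\alpha(h)|$.

Center the losses at $1/2$ and symmetrize. Sauer's lemma and $\cosh u\le e^{u^2/2}$ then give
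$$\mathbb Ee^{yY}\le2(em/d)^de^{y^2W/2}\qquad(y>0).$$
By Chernoff's bound, $Y\le\eta/2$ with probability at least $1-\delta$. This event does not involve the target. On it, $\epsilon_\alpha(\hat h)\le\epsilon_\alpha(h_T^*)+\eta$ for every target.

As in [3], the triangle inequality for classification error gives, for every $h\in\mathcal H$,
$$|\epsilon_j(h)-\epsilon_T(h)|\le\lambda_j+\Big|\int h\oplus h_j^*\,d(\mu_j-\mu_T)\Big|.$$
Applying this to $\hat h$ and to $h_T^*$, we obtain
$$
\epsilon_T(\hat h)\le\epsilon_T(h_T^*)+\eta+2\sum_j\alpha_j\Big(\lambda_j+\max_{h\in\{\hat h,h_T^*\}}\Big|\int h\oplus h_j^*\,d(\mu_j-\mu_T)\Big|\Big). \tag{10}
$$
Since $k_j\ge C_0(D_j+\log(4/\varepsilon))/\gamma_j$, Lemma 9 applies with $\theta=\varepsilon/4$. Substituting it into (10) proves the theorem. ∎

### D. Proof of Theorem 2

We combine separating polynomials across scales so that the error decays with the margin.

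**Lemma 10.** *Let $\mu$ be concentrated on a Borel set $P\subset\mathcal X$ of dimension at most $D$ at every resolution. Let $\gamma\in(0,1]$ and $k\ge16C_0D/\gamma$. For every distribution $\nu$ on $\mathcal X$ and every binary function $g$,*
$$
\Big|\int g\,d(\nu-\mu)\Big|\le14\int\min\Big\{1,\frac{\gamma^2}{\mathrm{mg}_g^2}\Big\}\,d\mu+\tfrac32\Delta_k(\mu,\nu).
$$

*Proof.* We may assume that $g$ is nonconstant, so $\mathrm{mg}_g\le2$. Put $\gamma_i=2^{i-1}\gamma$ and $\theta_i=4^{-i}$ for $1\le i\le I$, where $I$ is the last index with $\gamma_I\le1$.

For $b\in\{0,1\}$, apply Theorem 5 with parameters $\gamma_i,\theta_i$ to the set $\{x\in P:g(x)=b,\ \mathrm{mg}_g(x)\ge\gamma_i\}$. Call the resulting polynomial $p_{i,b}$. It is at most $\theta_i$ wherever $g\ne b$. Define
$$
U_0=1,\qquad U_i=\frac{1-p_{i,0}}{1-\theta_i}\big(p_{i,1}+(1-p_{i,1})U_{i-1}\big).
$$
The degree of $U_I$ is at most $\sum_i2C_0(D+i\log4)/\gamma_i\le16C_0D/\gamma$. By induction, $U_i\ge g$ on $\mathcal X$, and on $\mathbb B$ we have
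$$0\le U_i\le\prod_{l\le i}(1-\theta_l)^{-1}\le\tfrac32.$$

Fix $x\in P$ and put $e_i=U_i(x)-g(x)\ge0$.

- If $g(x)=1$, then $e_{i-1}\le1/2$ and $e_i\le\big((1-p_{i,1}(x))e_{i-1}+\theta_i\big)/(1-\theta_i)$.
- If $g(x)=0$, then $e_i\le(e_{i-1}+\theta_i)/(1-\theta_i)$ and $e_i\le2(1-p_{i,0}(x))$.

In both cases $e_i\le(e_{i-1}+\theta_i)/(1-\theta_i)$ for all $i$, and $e_i\le2\theta_i$ whenever $\mathrm{mg}_g(x)\ge\gamma_i$.

Suppose that $\mathrm{mg}_g(x)\ge\gamma$, and let $i\le I$ be the last index with $\gamma_i\le\mathrm{mg}_g(x)$. Since $\gamma_I>1/2$, we have $\mathrm{mg}_g(x)\le4\gamma_i$. Hence
$$
e_I\le\tfrac32\Big(2\theta_i+\sum_{l>i}\theta_l\Big)\le\tfrac72\theta_i=\frac{7\gamma^2}{8\gamma_i^2}\le\frac{14\gamma^2}{\mathrm{mg}_g(x)^2}.
$$
If $\mathrm{mg}_g(x)<\gamma$, we use $e_I\le3/2$.

One direction now follows from $\int g\,d\nu\le\int U_I\,d\nu\le\int U_I\,d\mu+\frac32\Delta_k(\mu,\nu)$. The other follows by using $1-g$. ∎

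*Proof of Theorem 2.* (a) Put $\gamma=16C_0D_j/k$. If $\gamma>1$, the claim follows from $W_1\le2$. Otherwise, let $\phi$ be $1$-Lipschitz and put $g_y=\mathbf 1[\phi>y]$. Then $\mathrm{mg}_{g_y}(x)\ge|\phi(x)-y|$.

Integrate Lemma 10 over $y\in[\min\phi,\max\phi]$, an interval of length at most $2$. Since $\int_{\mathbb R}\min\{1,\gamma^2/y^2\}\,dy=4\gamma$,
$$\Big|\int\phi\,d(\nu-\mu_j)\Big|\le56\gamma+3\Delta_k(\mu_j,\nu).$$
Kantorovich–Rubinstein duality proves (a).

(b) For $g=h\oplus h'$,
$$
\int\min\{1,\gamma^2/\mathrm{mg}_g^2\}\,d\mu_j=\int_0^1\mu_j\big(\mathrm{mg}_g<\gamma/\sqrt u\big)\,du\le2L\gamma.
$$
Apply Lemma 10 with $\gamma=\varepsilon/(56L)$ and substitute the result into (10). ∎

### E. Proof of Theorem 3

We first work in the cube $[-\frac1{8\sqrt w},\frac1{8\sqrt w}]^w$, for an integer $w\le D/3$. We construct finitely supported distributions $\mu,\nu$ with equal moments up to an order $k\ge w$, and a finite set $A$ with
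$$
\operatorname{dist}(A,\operatorname{supp}\mu)\ge\gamma,\qquad\nu(A)\ge4\varepsilon. \tag{11}
$$
Both constructions need only $\gamma\le1/100$.

**Case 1: $D\ge\log(1/\varepsilon)$.** Let $w=\lfloor D/3\rfloor$ and $k=w\lfloor1/(100\gamma)\rfloor$. Then $k\ge D/(1200\gamma)\ge K/2400$.

The cube has volume $(4\sqrt w)^{-w}$, and a ball of radius $\gamma$ has volume at most $(\gamma\sqrt{2\pi e/w})^w$. A maximal $\gamma$-separated subset of the cube therefore has at least $(17\gamma)^{-w}$ points. The polynomials of degree at most $k$ form a space of dimension
$$\binom{w+k}{w}\le(2ek/w)^w<(17\gamma)^{-w}.$$
So some nonzero signed measure on the separated set annihilates them all. Its positive and negative parts have equal mass. Normalize them to obtain $\nu$ and $\mu$, and let $A=\operatorname{supp}\nu$. Then (11) holds with $\nu(A)=1$.

**Case 2: $D<\log(1/\varepsilon)$.** Let $w=1$, $J=\lfloor\log(1/\varepsilon)/(34\gamma)\rfloor$ and $k=2J+1\ge K/68$.

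Transplant $T_J$ affinely to $[\gamma^2,1/64]$, and let $u_0<\dots<u_J$ be the points where it equals $\pm1$. Lagrange interpolation gives weights $c_i$ with $q(0)=\sum_ic_iq(u_i)$ whenever $\deg q\le J$. These weights alternate in sign, as do the values of the transplanted polynomial. Hence, by (4),
$$
S:=\sum_i|c_i|=T_J\Big(\frac{1+64\gamma^2}{1-64\gamma^2}\Big)\le\Big(\frac{1+8\gamma}{1-8\gamma}\Big)^J\le e^{17\gamma J}\le\varepsilon^{-1/2}.
$$
The signed measure
$$\delta_0-\tfrac12\sum_ic_i\big(\delta_{\sqrt{u_i}}+\delta_{-\sqrt{u_i}}\big)$$
annihilates all polynomials of degree at most $k$. Its positive and negative parts each have mass $(1+S)/2\le S$. Normalize them to obtain $\nu$ and $\mu$, and take $A=\{0\}$. Then $\nu(A)\ge\sqrt\varepsilon\ge4\varepsilon$, so (11) holds.

**Embedding.** Let $b=\lfloor\min\{n,k\}/w\rfloor\ge1$ and $v=bw$. Then $\frac12\min\{n,k\}\le v\le\min\{n,k\}$. Map $\mathbb R^w$ into $\mathbb R^n$ by repeating each coordinate $b$ times, dividing by $\sqrt b$, and padding with zeros. This linear isometry preserves (11) and the equality of moments up to order $k$. Call the images $\mu_1$, $\mu_T$ and $A$, and let $\mathcal H=\{0,\mathbf 1_A\}$.

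Property 1 follows from (11) and $3w\le D$.

The image of the cube uses $v$ coordinates, each of absolute value at most $1/(8\sqrt v)$. For $i>k\ge v$,
$$
d_{CM^i}(\mu_1,\mu_T)\le2\binom{v+i-1}{i}(8\sqrt v)^{-i}\le2(2\sqrt v)^{-i}.
$$
Summing over $i>k$ gives at most $2(2\sqrt v)^{-k}$, which proves Property 2.

Both members of $\mathcal H$ label every source point $0$, so a learner's output has the same law under either labeling. For any output, the two target errors sum to at least $\mu_T(A)\ge4\varepsilon$. Thus for one of the labelings the error is at least $2\varepsilon$ with probability at least $1/2$. This proves Property 3. ∎

**Optimality of Theorem 2.** The construction in Case 1 works for all $3\le D\le3n$ and $\gamma\le1/100$. It matches moments up to order at least $D/(1200\gamma)$ and has $W_1\ge\gamma$. So the rate $D/k$ in part (a) is optimal for $k\ge D$.

For part (b), let $L\ge2$, $\varepsilon\le1/200$ and $\gamma=4\varepsilon/L$. Give each distribution from Case 1 weight $4\varepsilon$, and put the remaining mass at a common unit vector in the embedded subspace. That vector is at distance at least $7/8$ from $A$. The boundary mass $\rho_1(y)$ is then $0$ for $y\le\gamma$ and at most $4\varepsilon$ for $y\le7/8$, so $\rho_1(y)\le Ly$ for all $y$. Property 3 still holds, and the moments agree up to order $LD/(4800\varepsilon)$.

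### F. Proof of Proposition 4

Assume (ii). Lemma 9 with $P=\mathcal X$ and $D=3n$, followed by (2), gives (i).

Assume (i), and fix $\varepsilon$ with its constants $k$ and $a$. Let $g=h\oplus h'$ be nonconstant and let $\gamma>0$. For some $b\in\{0,1\}$, the set $E=\{g=b,\ \mathrm{mg}_g<\gamma\}$ carries at least half of $\mu_1(\mathrm{mg}_g<\gamma)$.

Enumerate a countable dense subset of $\{g\ne b\}$. Move each $x\in E$ to the first enumerated point at distance less than $\gamma$ from $x$, and leave all other points fixed. This map is Borel. The image $\nu$ of $\mu_1$ satisfies $|\int g\,d(\nu-\mu_1)|=\mu_1(E)$.

There are at most $n^i$ monomials of degree $i$, and each is $i$-Lipschitz on $\mathbb B$. Hence $d_{CM^i}(\mu_1,\nu)\le in^i\gamma$. Applying (i) and taking the supremum over $g$ gives
$$\tfrac12\rho_1(\gamma)\le\varepsilon+ak^2n^k\gamma.$$
Letting $\gamma\to0$ and then $\varepsilon\to0$ proves (ii). ∎
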